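\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\cond}{cond}
\newcommand{\bfa}{\mathbf a}
\newcommand{\bfQ}{\mathbf Q}
\newcommand{\bfR}{\mathbf R}
\newcommand{\bfC}{\mathbf C}
\newcommand{\bfT}{\mathbf T}
\newcommand{\rmT}{\mathrm T}
\newcommand{\spT}{\mathbb T}
\newcommand{\iu}{\mathrm i}

\begin{document}
\title{Shifted circulants for low-rank signal estimation:\\ Sharp bounds on the loss in conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The modified Gauss-Newton method of Zvonarev and Golyandina solves a linear recurrence of order $r$ on $N$ points by extending it to a circulant system on a rotated Fourier grid. We determine how much conditioning this extension can lose relative to the pseudoinverse. Fix $t\ge1$, let $r\ge4t$ and $r\log^2r\le c_tN$, and consider recurrences with condition number at most $(N/(500r))^{t+1}$. The worst-case loss of the best rotation is $\Theta(r^t)$. If the grid may also be dilated, the loss is $\Theta(r^{t/2})$. For $t\ge2$, we construct one recurrence on which circulants of every order $M\ge N$, with every rotation and dilation, lose $\Omega((r/\log^2N)^{t/2})$. We also show that the best rotated circulant is conditioned no worse than the unweighted normal equations of variable projection, up to a constant and for all recurrences, if and only if $r=O(N^{1/2})$. With dilation, the threshold is $N^{2/3}$.
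\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that a time series $x_j=s_j+\epsilon_j$, $0\le j<N$, is the sum of noise and a signal of rank at most $r$, where $1\le r<N/2$. Such a signal obeys a generalized linear recurrence relation (GLRR)
\[
a_0s_j+a_1s_{j+1}+\dots+a_rs_{j+r}=0,\qquad 0\le j<n:=N-r,
\]
with a non-zero vector $\bfa\in\mathbb R^{r+1}$, whose extreme entries may vanish. Denote the $n\times N$ matrix of this system by $\bfQ^\rmT$. Then $\bfQ$ is the matrix of multiplication by $g(z)=\sum_ka_kz^k$ on polynomials of degree less than $n$.

Methods that estimate the signal by iterating over $\bfa$ repeatedly solve systems $\bfQ^\rmT\mathbf x=\mathbf y$. Thus they apply a right inverse $\bfR$ of $\bfQ^\rmT$. Let
\[
\sigma=\sigma_{\min}(\bfQ),\qquad K=K(\bfa)=\max_{|z|=1}|g(z)|\big/\sigma .
\]
We call $K$ the condition number of the GLRR; it is within a factor $6$ of $\cond\bfQ$. Every right inverse has $\sigma\|\bfR\|\ge1$, with equality for the pseudoinverse. We call $\sigma\|\bfR\|$ the \emph{loss} of $\bfR$.

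\textbf{Known approaches.}
The variable projection method (VPGN) of Usevich and Markovsky \cite{UM} factorizes, for unit weights, the matrix $\bm\Gamma=\bfQ^\rmT\bfQ$. Its condition number has order $K^2$. The modified Gauss-Newton method (MGN) of Zvonarev and Golyandina \cite{ZG}, see also \cite{ZG2,ZG3}, is designed to avoid this squaring. It completes $\bfQ^\rmT$ to a circulant, and rotates the Fourier grid to keep it away from the roots of $g$.

By \cite[Theorem 4.1]{ZG}, for a fixed $g$ whose roots on the unit circle have maximal multiplicity $t$, the best rotation gives condition number $\Theta(N^t)$. For a fixed $g$ this order cannot be improved, since $\cond\bm\Gamma=\Theta(N^{2t})$, see \cite{BG}. However, the constants depend on $g$, which changes at every iteration, and on the rank. We know of no earlier comparison of the best shifted circulant with $K$ that is uniform in $\bfa$ and sharp in $r$.

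Shifted grids have a longer history. Potts and Steidl \cite{PS} used rotated grids to precondition Toeplitz matrices whose symbols have zeros. Dilated grids correspond to the $\varepsilon$-circulants of Bini \cite{Bini}.

\textbf{The results.}
Consider GLRRs with $K\le(N/(500r))^{t+1}$. For these the best rotation loses at most $11(2000r)^t$, and the best rotation with dilation loses at most $11(2000\sqrt r)^t$ (Theorem~\ref{th:upper}). The second bound improves on the solver of \cite{ZG} with no additional Fourier transforms.

For fixed $t\ge 1$, $r\ge4t$ and $r\log^2r\le c_tN$, both powers of $r$ are attained (Theorem~\ref{th:lower}). If moreover $t\ge2$, no enlargement of the circulant improves on $r^{t/2}$ by more than a power of $\log N$ (Theorem~\ref{th:all}). In contrast, some Toeplitz right inverse has loss bounded in terms of $t$ alone (Proposition~\ref{prop:toeplitz}). These bounds determine the ranks for which MGN keeps its advantage in conditioning over VPGN (Corollary~\ref{cor:threshold}).

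The idea of the examples is that $K$ is moderate when the roots form well-separated clusters. A grid $\{z:z^N=w\}$, however, has to avoid all clusters at once by the choice of a single parameter $w$, which has one or two real degrees of freedom.

As in \cite[Section 6.2.2]{ZG}, we compare solvers by their condition numbers. We do not analyse the rounding errors of a complete iteration.

\textbf{Structure of the paper.}
Section~\ref{sec:circ} defines the circulant solvers. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds. Section~\ref{sec:comp} applies them to MGN and VPGN, and Section~\ref{sec:concl} sums up. The longer proofs are in the appendix.

\textbf{Main notation.}
Rows and columns are numbered from zero, and matrix norms are spectral. The unit circle is $\spT$, and $\|\cdot\|_p$ is the $L^p$ norm for its normalized arc measure. Roots are counted with multiplicity, and logarithms are natural. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $t$. We use Bernstein's inequality $\|f'\|_p\le k\|f\|_p$, $p\in\{1,\infty\}$, for algebraic and trigonometric polynomials of degree at most $k$.

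\section{Circulant solvers for a GLRR}\label{sec:circ}
Let $M\ge N$ be an integer and $w\in\mathbb C\setminus\{0\}$. Call the pair $(M,w)$ \emph{admissible} if $g$ has no root on the grid $\{z:z^M=w\}$. For such a pair put
\begin{equation}\label{eq:R}
\bfR_{M,w}=\Big(\frac1M\sum_{z^M=w}\frac{z^{k-l}}{g(z)}\Big)_{0\le k<N,\ 0\le l<n}.
\end{equation}
The $(k,l)$ entry of $\bfQ^\rmT\bfR_{M,w}$ is $M^{-1}\sum_z z^{k-l}=\delta_{kl}$, so $\bfR_{M,w}$ is a right inverse of $\bfQ^\rmT$. It is applied by two Fourier transforms of length $M$ and diagonal scalings.

Algorithm 2 of \cite{ZG} applies $\bfR_{N,w}$ with $w=e^{-\iu N\alpha}$, where the shift $\alpha$ is real. The underlying circulant, which we denote by $\bfC_w$, has eigenvalues $g(z)$, $z^N=w$. A complex $\alpha$ dilates the grid as well as rotating it. Taking infima over admissible pairs, define
\[
\kappa_1(\bfa)=\inf_{|w|=1}\|g\|_\infty\|\bfR_{N,w}\|,\qquad
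\kappa_2(\bfa)=\inf_{w\ne0}\|g\|_\infty\|\bfR_{N,w}\|.
\]
Thus $K\le\kappa_2\le\kappa_1$, and $\kappa_d/K$ is the least loss over shifts with $d$ real degrees of freedom. These quantities agree with the usual condition numbers up to constants.

\begin{proposition}\label{prop:basic}
We have $K/6\le\cond\bfQ\le K$. If $(N,w)$ is admissible and $|w|\le1$, then
\begin{equation}\label{eq:Rupper}
\|\bfR_{N,w}\|\le\Big(|w|\min_{z^N=w}|g(z)|\Big)^{-1}.
\end{equation}
If $|w|=1$, the left side of \eqref{eq:Rupper} is at least $2^{-1/2}$ times the right side. Moreover,
\[
\kappa_1/5\le\inf_{|w|=1}\cond\bfC_w\le\sqrt2\,\kappa_1.
\]
\end{proposition}
\begin{proof}
Clearly $\|\bfQ\|\le\|g\|_\infty$. Let $|g|$ attain its maximum over $\spT$ at $z_0$, and put $f(z)=\sum_{k<n}(z/z_0)^k$. On the arc of length $1/n$ centred at $z_0$ we have $|f|\ge n\cos(1/4)$ and, by Bernstein's inequality, $|g|\ge\|g\|_\infty/2$. Hence $\|gf\|_2\ge\|g\|_\infty\|f\|_2/6$.

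The matrix $\bfR_{N,w}$ is obtained from a submatrix of a normal matrix with eigenvalues $1/g(z)$ by multiplying row $k$ by $|w|^{k/N}$ and column $l$ by $|w|^{-l/N}$. This gives \eqref{eq:Rupper}. For each grid point $z$, the row vector $(z^{-k})_{k<N}$ times $\bfR_{N,w}$ equals $(z^{-l})_{l<n}/g(z)$. Since $n>N/2$, the reverse bound follows for $|w|=1$.

Finally, Bernstein's inequality for $e^{-\iu r\theta/2}g(e^{\iu\theta})$ shows that, for $|w|=1$, the maximum of $|g|$ on the grid is at least $(1-\pi r/(2N))\|g\|_\infty\ge\|g\|_\infty/5$.
\end{proof}

\section{Upper bounds for the loss}\label{sec:upper}
Root multiplicity is discontinuous in $\bfa$, so we replace it by a condition on $K$. In this section $t$ is an integer with $0\le t\le r$ such that
\begin{equation}\label{eq:H}
K\le\Big(\frac{N}{500r}\Big)^{t+1}\qquad\text{or}\qquad t=r.
\end{equation}

\begin{theorem}\label{th:upper}
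Under \eqref{eq:H}, we have $\kappa_d\le11K\big(2000\,r^{1/d}\big)^t$ for $d=1,2$.
\end{theorem}
\begin{proof}
See Section~\ref{app:upper}.
\end{proof}

With $t=r$, the theorem shows that for a fixed rank the best rotation is optimal up to a constant, uniformly in $\bfa$ and $N$.

\begin{remark}\label{rem:random}
The proof shows that a random shift achieves the bound with probability at least $1/2$. For $d=1$, take $w$ uniform on $\spT$. For $d=2$, take $w=z^N$ with $z$ uniform in the annulus $e^{-(t+1)/N}\le|z|\le1$.
\end{remark}

All matrices \eqref{eq:R} are Toeplitz. This structure alone does not force a power of $r$.

\begin{proposition}\label{prop:toeplitz}
Under \eqref{eq:H}, $\bfQ^\rmT$ has a Toeplitz right inverse with loss at most $e^{29(t+1)}$.
\end{proposition}
\begin{proof}
See Section~\ref{app:toeplitz}.
\end{proof}

\section{Lower bounds for the loss}\label{sec:lower}
\subsection{Rotated grids}
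For rotations, seasonal differencing already gives the power $r^t$.

\begin{proposition}\label{prop:season}
Let $g=(z^q-1)^t$, $r=qt<N/2$ and $\gcd(q,N)=1$. Then $K\le(2eN/r)^t$ and $\kappa_1\ge2^{-1/2}(2N/\pi)^t$. In particular, $\kappa_1/K\ge2^{-1/2}(r/(\pi e))^t$.
\end{proposition}
\begin{proof}
A polynomial $f$ of degree less than $n$ is recovered from $gf$ by multiplying by the power series $1/g$ modulo $z^n$. The absolute values of the coefficients of the truncated series sum to
\[
\binom{\lfloor(n-1)/q\rfloor+t}{t}\le(eN/r)^t.
\]
Since $\|g\|_\infty=2^t$, the bound for $K$ follows. When $z$ runs over a rotated grid of size $N$, so does $z^q$. Hence $|g(z)|\le(\pi/N)^t$ at some grid point, and Proposition~\ref{prop:basic} applies.
\end{proof}

\subsection{Dilated grids and larger circulants}
The roots in this example are easy to avoid by dilating the grid or by taking $M$ divisible by $q$. The next two theorems use perturbed roots to defeat these remedies. Fix $t\ge1$ and let $q$ be a positive integer with
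\begin{equation}\label{eq:range}
4\mid q,\qquad qt\le r<N/2,\qquad q\log^2q\le c_tN,
\end{equation}
where $c_t>0$ is a sufficiently small constant.

\begin{theorem}\label{th:lower}
Under \eqref{eq:range}, for each $d\in\{1,2\}$ there is a non-zero $\bfa\in\mathbb R^{r+1}$ such that
\[
K\le(72N/q)^t\qquad\text{and}\qquad\kappa_d\gtrsim q^{t/d}K.
\]
\end{theorem}

\begin{theorem}\label{th:all}
Let $t\ge2$. Under \eqref{eq:range}, there is a non-zero $\bfa\in\mathbb R^{r+1}$ with $K\le(72N/q)^t$ such that
\[
\sigma\|\bfR_{M,w}\|\gtrsim\Big(\frac q{\log^2N}\Big)^{t/2}
\]
for all admissible pairs $(M,w)$, with no upper limit on $M$.
\end{theorem}
\begin{proof}[Proofs]
The common construction is in Sections~\ref{app:family} and~\ref{app:cluster}. The proofs are completed in Sections~\ref{app:lower} and~\ref{app:all}.
\end{proof}

Theorem~\ref{th:all} needs two kinds of clusters. Randomly placed multiple roots come close to every grid of moderate size. A very fine grid behaves like a whole circle, and we arrange for every circle near $\spT$ to pass between two nearby roots.

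\section{Comparison of MGN and VPGN}\label{sec:comp}
The upper and lower bounds match.

\begin{corollary}\label{cor:law}
Fix $t\ge1$. If $r\ge4t$ and $r\log^2r\le c_tN$ with $c_t$ sufficiently small, then for $d=1,2$
\[
\sup\Big\{\frac{\kappa_d(\bfa)}{K(\bfa)}:\ K(\bfa)\le\Big(\frac N{500r}\Big)^{t+1}\Big\}\asymp r^{t/d}.
\]
If $t\ge2$, this class contains a GLRR for which every $\bfR_{M,w}$ has loss $\gtrsim(r/\log^2N)^{t/2}$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{th:upper}. For the lower bounds, take $q=4\lfloor r/(4t)\rfloor\ge r/(2t)$ in Theorems~\ref{th:lower} and~\ref{th:all}. If $c_t$ is small, then $(144tN/r)^t\le(N/(500r))^{t+1}$, so the examples belong to the class.
\end{proof}

Since $K^2/36\le\cond\bm\Gamma\le K^2$, comparing the two methods means comparing $\kappa_d$ with $K^2$. No restriction on $K$ is needed here.

\begin{corollary}\label{cor:threshold}
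Let $d\in\{1,2\}$.
\begin{enumerate}
\item If $r^{1+1/d}\le10^{-6}N$, then $\kappa_d\le11K^2$ for every $\bfa$.
\item If $r<N/2$ and $N\to\infty$, then $\sup_{\bfa}\kappa_d/K^2\to\infty$ whenever $r^{1+1/d}/N\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first part, take the least $t$ satisfying \eqref{eq:H}. Then $K\ge(N/(500r))^t\ge(2000r^{1/d})^t$, and Theorem~\ref{th:upper} applies.

For the second part, use Theorem~\ref{th:lower} with $t=1$ and $q\asymp\min(r,N^{3/4})$. It gives $\kappa_d/K^2\gtrsim q^{1+1/d}/N\to\infty$.
\end{proof}

\begin{remark}\label{rem:threshold}
The thresholds $N^{1/2}$ and $N^{2/3}$ are determined up to constant factors. The equivalence in the abstract is to be read in this narrower sense: sufficiency is proved with the small constant of part 1, and not for an arbitrary constant in the $O(\cdot)$.
\end{remark}

The order of the two methods can be reversed at ordinary sizes. Let $g=z^r-1$ and $\gcd(r,N)=1$. Up to a permutation, $\bm\Gamma$ is a direct sum of tridiagonal matrices with diagonals $(-1,2,-1)$, the largest of order $\lceil N/r\rceil-1$. Also, $z^r$ runs over a rotated grid. Therefore
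\[
\cond\bm\Gamma=\cot^2\frac{\pi}{2\lceil N/r\rceil},\qquad
\cond\bfC_w\ge\cot\frac\pi{2N}\quad\text{for all }|w|=1.
\]
For ten years of daily data with an annual period, $N=3652$ and $r=365$, this gives $\cond\bm\Gamma<49$. Every rotated circulant has condition number above $2324$.

\section{Conclusion}\label{sec:concl}
The shifted circulant of MGN is optimally conditioned, up to a constant, when the rank is fixed. When the rank grows, its worst-case loss in the range of Corollary~\ref{cor:law} has order $r^t$. A complex shift reduces this to $r^{t/2}$, and for $t\ge2$ no circulant solver \eqref{eq:R} does better, apart from logarithmic factors. The corresponding rank thresholds against variable projection have orders $N^{1/2}$ and $N^{2/3}$.

Proposition~\ref{prop:toeplitz} shows that other Toeplitz solvers avoid the powers of $r$. Its proof is not constructive, and we leave their fast computation open.

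\appendix
\section{Proofs of the upper bounds}
Assume \eqref{eq:H} and normalize $\|g\|_\infty=1$, so that $K=1/\sigma$. Put $s=t+1$ and $\delta=13s/N$. Let $\rho_1(z)\le\rho_2(z)\le\cdots$ be the distances from $z$ to the roots of $g$, with $\rho_j=\infty$ for $j>\deg g$.

\subsection{A local lower bound for $|g|$}
\begin{lemma}\label{lem:local}
Let $e^{-s/N}\le|z|\le1$. There is a circle with centre $z$ and radius in $(0,\delta]$ on which $|g|\ge\sigma/(4\cdot11^t)$. Moreover,
\begin{equation}\label{eq:local}
|g(z)|\ge\frac\sigma{4\cdot11^t}\prod_{j=1}^t\min\Big(1,\frac{\rho_j(z)}\delta\Big).
\end{equation}
\end{lemma}
\begin{proof}
\emph{A test polynomial.} As in \cite{BG}, we use a power of the Dirichlet kernel. Let $b=\lceil n/(s+1)\rceil\ge N/(4s)$ and $f_0(\zeta)=(1+\zeta+\dots+\zeta^{b-1})^{s+1}$. Then $\deg f_0<n$ and
\[
\|(\zeta-1)^sf_0\|_2\le2^s\sqrt b,\qquad
\|f_0\|_2\ge\frac{f_0(1)}{\sqrt{(s+1)b}}=\frac{b^{s+1/2}}{\sqrt{s+1}}.
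\]
Since $s+1\le2^s$, the ratio of these norms is at most $(12s/N)^s$. Let $f(\zeta)=f_0(\zeta|z|/z)/\|f_0\|_2$. Then $|f|^2$ is a probability density on $\spT$. By Minkowski's inequality and $1-|z|\le s/N$, the $L^{2s}$ norm of $\zeta-z$ for this density is at most $\delta$. Hence
\begin{equation}\label{eq:moments}
\|(\zeta-z)^kf\|_2\le\delta^k,\qquad0\le k\le s.
\end{equation}

\emph{Taylor expansion.} Let $P(u)=\sum_{k=0}^tp_ku^k$ be the Taylor polynomial of $g(z+\delta u)$. We claim that
\begin{equation}\label{eq:taylor}
|g(z+\delta u)-P(u)|\le11^{-s}\sigma|u|^s\qquad\text{if }|z+\delta u|\le1+\delta.
\end{equation}
If $t=r$, the left side is zero. Otherwise $(500r/N)^s\le\sigma\le1$, so $N\ge500r$. By Bernstein's inequality and the maximum principle, $|g^{(s)}|\le r^s(1+\delta)^r\le(1.1r)^s$ in the disc of radius $1+\delta$. Now \eqref{eq:taylor} follows from
\[
(1.1r\delta)^s/s!\le(39r/N)^s\le11^{-s}\sigma.
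\]
Put $S=\sum_k|p_k|$. By \eqref{eq:moments} and \eqref{eq:taylor}, $\sigma\le\|gf\|_2\le S+11^{-s}\sigma$. Thus $S\ge\sigma/2$.

\emph{Choice of the circle.} Let $\mu_j$ be the roots of $P$; there are at most $t$ of them. Factorizing $P$ gives
\[
\min_{|u|=x}|P(u)|\ge S\prod_j\frac{|x-|\mu_j||}{1+|\mu_j|}.
\]
For every $y\ge0$ we have $\int_0^1\log\frac{|x-y|}{1+y}\,dx\ge-\log(4e)$. Indeed, for $y\le1$ use $\int_0^1\log|x-y|\,dx\ge-\log(2e)$, and for $y\ge1$ the fraction is at least $(1-x)/2$. As $4e<11$, there is $x\in(0,1]$ with $|P|\ge\sigma/(2\cdot11^t)$ on $|u|=x$.

By \eqref{eq:taylor}, $|g|\ge\sigma/(4\cdot11^t)$ on the circle with centre $z$ and radius $x\delta$. By Rouch\'e's theorem, $g$ has at most $t$ roots inside it. Jensen's formula gives
\[
|g(z)|\ge\frac\sigma{4\cdot11^t}\prod_{\rho_j(z)<x\delta}\frac{\rho_j(z)}{x\delta},
\]
which implies \eqref{eq:local}.
\end{proof}

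\subsection{Proof of Theorem~\ref{th:upper}}\label{app:upper}
We use Cartan's covering argument \cite{Cartan}. Given $H>0$, call $z$ \emph{bad} if, for some $1\le j\le r$, the open disc with centre $z$ and radius $H(j/r)^{1/d}$ contains at least $j$ roots.

Choose disjoint discs of this kind greedily, for $j=r,r-1,\dots,1$ in turn. Their indices $j$ sum to at most $r$. The disc of any bad point meets a chosen disc of at least the same radius. So the doubled chosen discs cover all bad points, and their radii $H_k$ satisfy $\sum_kH_k^d\le(2H)^d$.

We also use $t!/s^t=\prod_{k=1}^t(1+1/k)^{-k}\ge e^{-t}$.

\emph{The case $d=1$.} Take $H=1/(4N)$. A disc of radius $H_k$ meets $\spT$ in a set of length at most $2\pi H_k$. So the bad points of $\spT$ have total length at most $\pi/N$, and for at least half of all $w\in\spT$ the grid $z^N=w$ has no bad point. On such a grid $\rho_j(z)/\delta\ge j/(52sr)$. By \eqref{eq:local} and \eqref{eq:Rupper},
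\[
\|\bfR_{N,w}\|\le4K(11\cdot52e\,r)^t\le4K(2000r)^t.
\]

\emph{The case $d=2$.} Take $H=\sqrt s/(3N)$. The rotations of the bad set by the $N$th roots of unity cover an area of at most $4\pi s/(9N)$. The annulus $e^{-s/N}\le|z|\le1$ has area at least $\pi s/N$, since $s/N\le2/3$. So for more than half of its points $z_0$, the grid with $w=z_0^N$ has no bad point. On such a grid $\rho_j(z)/\delta\ge\frac1{39}\sqrt{j/(sr)}$, and $e^{-s}\le|w|\le1$. Hence
\[
\|\bfR_{N,w}\|\le4eK(11\cdot39e^{3/2}\sqrt r)^t\le11K(2000\sqrt r)^t.
\]
This proves the theorem and Remark~\ref{rem:random}.\qed

\subsection{Proof of Proposition~\ref{prop:toeplitz}}\label{app:toeplitz}
Let $\deg f\le2n-2$ and $F=gf$, so that $\deg F<2N$. For $z\in\spT$, the maximum principle on the circle from Lemma~\ref{lem:local} gives
\[
|f(z)|\le\frac{4\cdot11^t}\sigma\sum_{k\ge0}\frac{\delta^k|F^{(k)}(z)|}{k!}.
\]
Integrating and applying Bernstein's inequality in $L^1$, we obtain
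\[
\|f\|_1\le4\cdot11^te^{2N\delta}\sigma^{-1}\|gf\|_1\le e^{29s}\sigma^{-1}\|gf\|_1.
\]
Hence the functional that sends $gf$ to the coefficient of $z^{n-1}$ in $f$ has norm at most $e^{29s}/\sigma$ on a subspace of $L^1$. By the Hahn--Banach theorem, there is a function $v$ with $\|v\|_\infty\le e^{29s}/\sigma$ and $\int_\spT z^kgv=\delta_{k0}$ for $|k|<n$. The $N\times n$ matrix with entries $\int_\spT z^{k-l}v$ is a right inverse of $\bfQ^\rmT$, and its norm is at most $\|v\|_\infty$.\qed

\section{Proofs of the lower bounds}
Assume \eqref{eq:range}. Taking $c_t$ small makes $N$ as large as needed in terms of $t$.

\subsection{A family of well-conditioned GLRRs}\label{app:family}
Put $J=q/4$, $L=2t\log q$ and $\omega_j=e^{\iu\pi(2j-1)/q}$ for $1\le j\le J$. The $j$th \emph{cluster} consists of $t$ points, not necessarily distinct:
\begin{equation}\label{eq:cluster}
\lambda_{j,\nu}=\omega_je^{\xi_{j,\nu}/N},\qquad
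-1\le\operatorname{Re}\xi_{j,\nu}\le L+2,\quad|\operatorname{Im}\xi_{j,\nu}|\le\pi,\quad1\le\nu\le t.
\end{equation}
The numbers $\xi_{j,\nu}$ will be chosen later; any that are not specified equal zero. Define
\[
h_\nu(z)=\prod_{j=1}^J(z-\lambda_{j,\nu})(z-\bar\lambda_{j,\nu})(z+\lambda_{j,\nu}^{-1})(z+\bar\lambda_{j,\nu}^{-1}),\qquad g=h_1\cdots h_t.
\]
Each $h_\nu$ is a perturbation of $z^q+1$. The polynomial $g$ is real, has degree $qt\le r$, and satisfies $z^{qt}g(-1/z)=g(z)$.

For an admissible pair $(M,w)$, associate with the $j$th cluster the matrix
\[
\bfT_j(M,w)=(\tau_{k-l})_{k,l=0}^{n-1},\qquad
\tau_k=\frac1M\sum_{z^M=w}\frac{z^k}{\prod_\nu(z-\lambda_{j,\nu})}.
\]

\begin{lemma}\label{lem:family}
For every choice \eqref{eq:cluster} we have $K\le(72N/q)^t$. For each admissible $(M,w)$ there is an admissible $(M,w')$ with $|w'|=\max(|w|,|w|^{-1})$ and
\[
\sigma\|\bfR_{M,w}\|\ge(72N)^{-t}\max_j\|\bfT_j(M,w')\|.
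\]
\end{lemma}
\begin{proof}
\emph{Size of the factors.} Let $h$ be one of the $h_\nu$. Its roots $\lambda_\omega$ correspond to the roots $\omega$ of $z^q+1$, and $|\lambda_\omega-\omega|\le8L/N$. For $z\in\spT$, let $\omega$ be the nearest root of $z^q+1$ and write
\[
h(z)=(z-\lambda_\omega)\,\frac{z^q+1}{z-\omega}\prod_{\omega'\ne\omega}\Big(1+\frac{\omega'-\lambda_{\omega'}}{z-\omega'}\Big).
\]
The middle factor has modulus in $[2q/\pi,q]$. If $\omega'$ is at cyclic distance $k$ from $\omega$, then $|z-\omega'|\ge2k/q$. So the moduli of the fractions in the product sum to at most $8Lq(1+\log q)/N$, which is at most $1/2$ by \eqref{eq:range}. Thus
\begin{equation}\label{eq:h}
(q/\pi)|z-\lambda_\omega|\le|h(z)|\le2q|z-\lambda_\omega|.
\end{equation}
Also $|z-\lambda_\omega|\le4/q$, and all other roots of $h$ are at distance at least $1/q$ from $z$. Therefore
\begin{equation}\label{eq:hnorm}
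\|h\|_\infty\le8,\qquad\|h/(z-\lambda)\|_\infty\le8q\quad\text{for every root $\lambda$ of $h$}.
\end{equation}

\emph{The condition number.} The large sieve inequality \cite{MV} states that $\sum_k|f(e^{\iu\theta_k})|^2\le2N\|f\|_2^2$ if $\deg f<N$ and the $\theta_k$ are $2\pi/N$-separated modulo $2\pi$. The arguments $\theta_k$ of the roots of $h$ have this separation. Integrating over a common translation shows that the arcs $|\theta-\theta_k|\le\pi/(4N)$ carry at most half of $\|f\|_2^2$.

Outside these arcs, $|h|\ge q/(2\pi N)$ by \eqref{eq:h}. Hence $\|hf\|_2\ge q\|f\|_2/(9N)$ whenever $\deg f<N$. Applying this $t$ times gives $\sigma\ge(q/(9N))^t$. With \eqref{eq:hnorm}, this bounds $K$.

\emph{Reduction to one cluster.} Let $\bfR'_w$ consist of the first $n+qt$ rows of $\bfR_{M,w}$. Substitute $z\mapsto-1/z$ in \eqref{eq:R}. By the symmetry of $g$, the matrices $\bfR'_w$ and $\bfR'_{(-1)^M/w}$ differ only by reversals and sign changes of rows and columns. So their norms agree. Let $w'$ be one of these two parameters with $|w'|\ge1$.

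The polynomial $G=g/\prod_\nu(z-\lambda_{j,\nu})=\sum_iG_iz^i$ has $\|G\|_\infty\le(8q)^t$ by \eqref{eq:hnorm}. The $(k,l)$ entry of $\bfT_j(M,w')$ is $\sum_iG_i(\bfR'_{w'})_{k+i,l}$. Thus $\|\bfT_j(M,w')\|\le(8q)^t\|\bfR_{M,w}\|$, and the bound for $\sigma$ completes the proof.
\end{proof}

It now suffices to bound $N^{-t}\max_j\|\bfT_j(M,w)\|$ from below for $|w|\ge1$.

\subsection{The contribution of one cluster}\label{app:cluster}
Fix $j$ and an admissible pair $(M,w)$. Write $\bfT=\bfT_j(M,w)$, $m=M/N$ and $|w|=e^{my}$. The grid then lies on the circle of radius $e^{y/N}$.

\begin{lemma}\label{lem:cluster}
There are constants $\eta_t\in(0,1]$ and $B_t\ge1$ with the following properties.
\begin{enumerate}
\item \textup{(Multiple root.)} Let the cluster be one point $\lambda$ repeated $t$ times, with $|\lambda|=e^{\ell/N}$ and $\ell\ge0$. Put $\eta=|1-\lambda^M/w|$. Then
\[
N^{-t}\|\bfT\|\gtrsim e^{\ell/4}\eta^{-t}.
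\]
If $\eta\le\eta_t$, then also $N^{-t}\|\bfT\|\gtrsim m^{t-1}\eta^{-t}$.
\item \textup{(Split cluster.)} Let $t\ge2$, $0<\Delta\le1/2$ and $y_0\ge0$. Let the cluster consist of $\mu=\omega_je^{(y_0-2\Delta)/N}$, taken once, and $\lambda=\omega_je^{(y_0+2\Delta)/N}$, taken $t-1$ times. If $|y-y_0|\le\Delta/2$ and $m\Delta\ge B_t$, then $N^{-t}\|\bfT\|\gtrsim\Delta^{1-t}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\phi(\zeta)=(1-\zeta^M/w)^{-1}$. For $1\le k\le M$, partial fractions give
\[
\frac1M\sum_{z^M=w}\frac{z^k}{z-\zeta}=\zeta^{k-1}\phi(\zeta).
\]
Taking the divided difference over the cluster, we get
\begin{equation}\label{eq:res}
\tau_k=\sum\operatorname{Res}\frac{\zeta^{k-1}\phi(\zeta)}{\prod_\nu(\zeta-\lambda_{j,\nu})},\qquad1\le k\le M,
\end{equation}
where the sum is over the distinct points of the cluster. (See \cite{VR} for related formulas for inverses of banded circulants.)

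By \eqref{eq:res}, these $\tau_k$ satisfy a recurrence of order $t$. Hence the block of $\bfT$ with rows $k\ge n/2$ and columns $l<n/2$ has rank at most $t$. Each $\tau_k$ with $n/2\le k\le3n/4$ occurs in it at least $n/4$ times. Comparing its spectral and Frobenius norms yields
\begin{equation}\label{eq:frob}
\|\bfT\|^2\ge\frac n{4t}\sum_{n/2\le k\le3n/4}|\tau_k|^2.
\end{equation}
In both parts of the lemma $1\le|\lambda|\le2$.

\emph{Part 1.} By \eqref{eq:res}, $\tau_k=\lambda^{k-t}P(k)$ for a polynomial $P$ of degree $t-1$. Its leading coefficient is $\phi(\lambda)/(t-1)!$, and $P(1)=\lambda^{t-1}\phi^{(t-1)}(\lambda)/(t-1)!$.

On polynomials of degree less than $t$ in the variable $k/n$, the mean square over the integers $k\in[n/2,3n/4]$ converges to a positive definite form as $n\to\infty$. For large $n$, its square root therefore dominates every coefficient in this variable, up to a factor depending on $t$. Also $|\lambda|^k\ge e^{\ell/4}$ for $k\ge n/2$. So \eqref{eq:frob} gives
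\begin{equation}\label{eq:jets}
\|\bfT\|\gtrsim Ne^{\ell/4}\max\big(N^{t-1}|\phi(\lambda)|,\ |\phi^{(t-1)}(\lambda)|\big).
\end{equation}

We have $|\phi(\lambda)|=1/\eta$ and $\zeta\phi'=M(\phi^2-\phi)$. By induction, $M^{-k}\zeta^k\phi^{(k)}$ is a polynomial in $\phi$ with leading term $k!\,\phi^{k+1}$ and with coefficients bounded in terms of $k$. Thus $|\phi^{(t-1)}(\lambda)|\gtrsim M^{t-1}\eta^{-t}$ if $\eta\le\eta_t$, for a small enough $\eta_t$. If $\eta>\eta_t$, then $|\phi(\lambda)|\gtrsim\eta^{-t}$. Both claims now follow from \eqref{eq:jets}.

\emph{Part 2.} Let $1\le k<n$. We have $2\Delta/N\le|\lambda-\mu|\le8\Delta/N$. Since $|\mu^M/w|\le1$, we have $|\phi(\mu)|\ge1/2$. So the residue at $\mu$ in \eqref{eq:res} has modulus $\gtrsim|\mu|^{k-1}(N/\Delta)^{t-1}$.

On the disc $|\zeta-\lambda|\le\Delta/(4N)$ we have $y+\Delta\le N\log|\zeta|\le y_0+5\Delta/2$. There $\phi$ is analytic, $|\phi|\le2e^{-B_t}$ and $|\zeta/\mu|^{k-1}\le e^3$. Integrating over the boundary shows that the residue at $\lambda$ has modulus $\lesssim e^{-B_t}|\mu|^{k-1}(N/\Delta)^{t-1}$, with a constant independent of $B_t$.

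For large $B_t$ the first residue dominates. As $|\mu|^{k-1}\ge e^{-1}$, we get $|\tau_k|\gtrsim(N/\Delta)^{t-1}$, and \eqref{eq:frob} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}
Here $M=N$, and every cluster is a multiple root $\lambda_j=\omega_je^{\xi_j/N}$. Since $\lambda_j^N=\omega_j^Ne^{\xi_j}$, we may prescribe any value of $\lambda_j^N$ with modulus in $[1,e^L]$. By Lemmas~\ref{lem:family} and~\ref{lem:cluster}, it suffices to find for each relevant $w$ a cluster with $e^{\ell/4}\eta^{-t}\gtrsim q^{t/d}$.

For $d=1$, prescribe $\lambda_j^N=e^{2\pi\iu j/J}$. For each $w\in\spT$, some cluster has $\eta\le\pi/J$, as required.

For $d=2$, put $b=\lfloor\sqrt J\rfloor$ and $\ell_i=4t\log(b/i)\in[0,L]$ for $1\le i\le b$. Prescribe the $b^2$ values
\[
\exp(\ell_i+2\pi\iu k/b),\qquad1\le i,k\le b.
\]
Let $|w|\ge1$. If $\log|w|\ge\ell_1$, a cluster with $i=1$ has $\eta\le2$ and $e^{\ell_1/4}=b^t$.

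Otherwise $\ell_i\le\log|w|\le\ell_{i-1}$ for some $i\ge2$, and $\ell_{i-1}-\ell_i\le8t/i$. Take the cluster with this $i$ whose prescribed argument is nearest to that of $w$. Since $|1-e^{-u}|\le|u|$ for $\operatorname{Re}u\ge0$, it has $\eta\le(8t+\pi)/i$. Thus
\[
e^{\ell_i/4}\eta^{-t}\gtrsim(b/i)^t\,i^t=b^t.
\]
In both cases the claim follows from $b^t\asymp q^{t/2}$.\qed

\subsection{Proof of Theorem~\ref{th:all}}\label{app:all}
Put $m_0=\varepsilon q/\log^2N$, where $\varepsilon\in(0,1)$ is small and depends only on $t$. If $m_0<2B_t$, any choice \eqref{eq:cluster} will do, because every loss is at least $1$. So let $m_0\ge2B_t$, which implies $q\ge2/\varepsilon$.

Divide the clusters into one single cluster and two groups, each of size at least $q/16$. We choose them so that, for every admissible $(M,w)$ with $|w|=e^{my}\ge1$,
\begin{equation}\label{eq:goal}
N^{-t}\max_j\|\bfT_j(M,w)\|\gtrsim m_0^{t/2}.
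\end{equation}
The theorem then follows from Lemma~\ref{lem:family}.

\emph{Grids with $y\ge L$.} Let the single cluster be the multiple root $\omega_je^{L/N}$. It has $\eta\le2$ and $e^{L/4}=q^{t/2}$. So part 1 of Lemma~\ref{lem:cluster} gives \eqref{eq:goal}.

\emph{Grids with $0\le y<L$ and $m\ge m_0$.} Put $\Delta=B_t/m_0\le1/2$. In the first group place split clusters with $y_0=k\Delta$, $0\le k\le\lceil L/\Delta\rceil$. They satisfy \eqref{eq:cluster}. Their number is at most $Lm_0+2\le(2t+1)\varepsilon q\le q/16$ for small $\varepsilon$.

One of them has $|y-y_0|\le\Delta/2$, and $m\Delta\ge B_t$. Part 2 of Lemma~\ref{lem:cluster} gives the lower bound $\Delta^{1-t}\gtrsim m_0^{t-1}\ge m_0^{t/2}$, since $t\ge2$.

\emph{Grids with $0\le y<L$ and $1\le m<m_0$.} In the second group take multiple roots $\lambda_j=\omega_je^{\xi_j/N}$, with $\xi_j$ independent and uniform in $[0,L]+\iu[-\pi,\pi]$.

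Fix $M$. The point $M\log\lambda_j$ lies on the cylinder $[0,mL]\times(\mathbb R/2\pi\mathbb Z)$. Before reduction modulo $2\pi$, its imaginary part is uniform on an interval of length $2\pi m$. This interval covers the circle at least $\lfloor m\rfloor\ge m/2$ times, so the density on the cylinder is at least $1/(4\pi mL)$.

Put $\gamma=\frac13\eta_t\sqrt{m/m_0}$ and divide the cylinder into rectangles with sides in $[\gamma/2,\gamma]$. A given point falls in a given rectangle with probability at least
\[
p=\frac{\gamma^2}{16\pi mL}=\frac{\eta_t^2}{144\pi m_0L}.
\]
Since $L\le2t\log N$, we have $pq/16\ge4\log N$ for small $\varepsilon$. So a given rectangle is empty with probability at most $N^{-4}$. There are at most $1/p\le N$ rectangles for each $M$, and at most $N^2$ values of $M$ in the present range. Hence we can fix the $\xi_j$ so that no rectangle is empty for any of these $M$.

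Now $\log w$ shares a rectangle with some $M\log\lambda_j$. This cluster has $\eta\le3\gamma=\eta_t\sqrt{m/m_0}\le\eta_t$. Part 1 of Lemma~\ref{lem:cluster} gives
\[
N^{-t}\|\bfT_j(M,w)\|\gtrsim m^{t-1}(m_0/m)^{t/2}\ge m_0^{t/2},
\]
again because $t\ge2$. This proves \eqref{eq:goal} in all cases.\qed

\end{document}
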